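# A Short Convergence Proof for Predictive Modular Fuzzy Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two convergence theorems of Petridis and Kehagias for the *Predictive Modular Fuzzy System* (PREMOFS), which classifies a time series using a finite bank of predictors. Initial membership grades are assumed positive. Under sum/product inference, if one predictor has strictly smallest limiting average square error, its grade tends to one and the other grades tend to zero. Under max/min inference, if one predictor always has the smallest windowed square error, by a fixed positive margin, its grade reaches one and the other grades have limit superior less than one. Both results are derived from a single telescoping inequality. The simplification lies in the max/min case: the minimum is bounded below by the product, and this removes the case analysis and the crossing-time argument of the original proof. The hypothesis required in this case is also weaker than the original one.

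## 1 Introduction

This paper is concerned with the following *convergence* problem. A time series $X_1, X_2, \ldots$ is observed, and each of $K$ candidate sources is represented by a predictor and a *membership grade*. After every observation, each grade is combined with a score for the latest predictions through a fuzzy **AND**, and the results are normalized through a fuzzy **OR**. It must be shown that the grades eventually single out the most accurate predictor.

This scheme is the PREMOFS of Petridis and Kehagias [7]. Their main result is its convergence, which they prove separately for sum/product and for max/min inference. The first proof is a brief likelihood ratio computation. The second is harder, and they attribute this to the fact that successive minima do not concatenate as products do. They therefore follow the best predictor through two regimes. They show that its grade grows geometrically while it is below its score, deduce that the two must cross, compute the normalizing factor at the crossing time, and continue from there by induction.

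Our observation is that concatenation is needed only as an *inequality*, which $\min(x,y)\ge xy$ supplies. Let $g_t$ be the score of the best predictor divided by the normalizing factor. In both modes of inference the products $g_1\cdots g_t$ are then bounded. Under the max/min hypothesis every $g_t$ is at least one, so $g_t\to1$. Every competing grade is at most $qg_t$ for a constant $q<1$, and the theorem follows.

The inspiration comes from prediction with expert advice [1]. For sum/product inference with initial grades summing to one, the bound on $g_1\cdots g_t$ is the classical loss bound for a Bayesian mixture; see [3, Section 1], and [5, Appendix A] for the telescoping form. The inequality $\min(x,y)\ge xy$ is standard. Our upper estimates for the normalizing factor and the competing grades correspond to eqs.(39) and (45) of [7]. The contribution here is to apply the mixture bound to the max/min recursion, where it replaces the whole two-regime argument. For the sum/product theorem we only shorten the computation of [7] and claim no new idea.

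Several other works are related. PREMOFS descends from the Partition Algorithm [4] and from neural classifiers whose convergence is analyzed probabilistically [6]. A single max/min step is an instance of the normalized conjunctive rule of possibility theory [2, eq.(29)]. Predictive modular systems are also the subject of the monograph [8], which we have not been able to consult. The only earlier proof of the max/min theorem known to us is that of [7]. No result from any of these works is assumed below.

Sections 2 and 3 define the algorithms, and Section 4 states the theorems. Section 5 discusses the hypotheses, and Section 6 concludes. The proofs are given in the Appendix.

## 2 Classification by Prediction

Let $\Theta=\{\theta_1,\ldots,\theta_K\}$ be a finite *source set* and let $X_t$ take values in $R^n$. Source $\theta_k$ has a predictor

$$\hat X_t^k=f(X_{t-1},\ldots,X_{t-M};\theta_k),\tag{1}$$

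with error

$$e_t^k\doteq X_t-\hat X_t^k.\tag{2}$$

Enough initial data are supposed available for all the expressions below to be defined from $t=1$ on. No assumption is made on $f$, and no probabilistic model is used.

The errors determine *scores* $a_t^k\in(0,1]$, specified in Section 3. Starting from $\mu_0^k\in(0,1]$, the membership grades evolve by

$$\mu_t^k=\frac{\mu_{t-1}^k\ \textbf{AND}\ a_t^k}{W_t},\qquad W_t\doteq\textbf{OR}_{l=1}^K\left(\mu_{t-1}^l\ \textbf{AND}\ a_t^l\right).\tag{3}$$

At time $t$ the classifier selects a source whose grade $\mu_t^k$ is largest.

## 3 Modes of Fuzzy Inference

Fix a scale factor $\sigma>0$ and an integer $N\ge1$. Write $|\cdot|$ for the Euclidean norm, $\wedge$ for minimum and $\bigvee$ for maximum. The two algorithms of [7] are the following instances of eq.(3).

**Sum/Product PREMOFS Algorithm**

$$a_t^k=\exp\left(-\frac{|e_t^k|^2}{\sigma^2}\right),\qquad W_t=\sum_{l=1}^K\mu_{t-1}^l a_t^l,\qquad \mu_t^k=\frac{\mu_{t-1}^k a_t^k}{W_t}.\tag{4}$$

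**Max/Min PREMOFS Algorithm**

$$a_t^k=\exp\left(-\frac{\sum_{s=t-N}^t|e_s^k|^2}{N\sigma^2}\right),\qquad W_t=\bigvee_{l=1}^K\left(\mu_{t-1}^l\wedge a_t^l\right),\qquad \mu_t^k=\frac{\mu_{t-1}^k\wedge a_t^k}{W_t}.\tag{5}$$

In both algorithms, induction gives $W_t>0$ and $0<\mu_t^k\le1$. For $t\ge1$ the grades have sum one in (4) and maximum one in (5). Both conjunctions satisfy

$$xy\ \le\ x\ \textbf{AND}\ y\ \le\ y\qquad\text{for }x,y\in[0,1].\tag{6}$$

## 4 Convergence of Membership Grades

Each algorithm has its own notion of a best predictor. In both cases the index of that predictor is denoted by $m$.

### 4.1 Convergence of the sum/product PREMOFS Algorithm

Here accuracy is measured by the Cesaro limit

$$D^k\doteq\lim_{t\to\infty}\frac1t\sum_{s=1}^t|e_s^k|^2.\tag{7}$$

The next statement is Theorem 1 of [7].

**Theorem 1** *In algorithm (4), suppose that*

**A1** $0<\mu_0^k<1$ *for every* $k$,

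**A2** *the limits (7) exist, and* $D^m<D^k$ *for every* $k\ne m$.

*Then* $\mu_t^m\to1$, *and* $\mu_t^k\to0$ *for every* $k\neq m$.

### 4.2 Convergence of the max/min PREMOFS Algorithm

Here accuracy is measured over a moving window:

$$D_t^k\doteq\frac{1}{\sigma^2(N+1)}\sum_{s=t-N}^t|e_s^k|^2.\tag{8}$$

**Theorem 2** *In algorithm (5), suppose that*

**B1** $0<\mu_0^k\le1$ *for every* $k$,

**B2′** *there is a* $\delta>0$ *such that* $D_t^k\ge D_t^m+\delta$ *for every* $t\ge1$ *and every* $k\ne m$.

*Then* $\mu_t^m=1$ *for all sufficiently large* $t$, *and* $\limsup_{t\to\infty}\mu_t^k\le e^{-\delta}<1$ *for every* $k\ne m$.

Theorem 2 of [7] asserts that $\mu_t^m\to1$ and $\limsup_t\mu_t^k<1$ for $k\neq m$, under **B1** and the condition

**B2** there are constants $A,B,C$ with $0<A<D_t^m<B<C<D_t^k$ for every $t$ and every $k\ne m$.

Since **B2** implies **B2′** with $\delta=C-B$, the original theorem is obtained in full.

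## 5 General Considerations

The remarks of this section are not needed for the proofs.

**A. The Constants $A$, $B$, $C$.** In [7] the constant $A>0$ provides the geometric growth factor $e^A$, and so a perfect predictor is excluded. Our argument needs no growth factor, and uses $B$ and $C$ only through their difference. Thus **B2′** allows $D_t^m$ to vanish or to be unbounded. It also allows the ranges of $D_t^m$ and $D_t^k$ to overlap, as may happen when the noise level varies with time.

**B. Choice of Conjunction.** The proof of Theorem 2 uses the minimum only through eq.(6). The theorem therefore holds when $\wedge$ in (5) is replaced by any operation satisfying (6). This includes the max/product hybrid mentioned in [7] and every t-norm that dominates the product.

**C. Average versus Windowed Error.** Although the two proofs share their main step, **A2** cannot replace **B2′** in Theorem 2. Take $K=2$, $\sigma=1$ and $\mu_0^1=\mu_0^2=1/2$. Let $|e_t^2|^2=N/(N+1)$ for all $t$. Let $|e_t^1|^2=2N$ when $t$ is a multiple of $4(N+1)$, and $e_t^1=0$ otherwise. (With $X_t=t$, any error sequences can be realized by predictors of the form (1).) Then $D^1=D^2/2$, so **A2** holds with $m=1$.

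In algorithm (5) we have $a_t^2=e^{-1}$ and $W_t\le1$. By induction $\mu_t^2\ge e^{-1}$, and hence $W_t\ge e^{-1}$, for all $t\geq 1$. At every positive multiple of $4(N+1)$ we have $a_t^1=e^{-2}$, so $\mu_t^1\le e^{-1}$. Thus the second source is selected infinitely often.

## 6 Conclusion

Both PREMOFS convergence theorems have been derived from one bound on the normalizing factors. The proof for max/min inference has the following features.

1. It never determines which argument of a minimum is the smaller, so it needs no regimes and no crossing time.
2. It uses only eq.(6) and the convergence of bounded monotone sequences.
3. It requires of the windowed errors only a fixed positive margin in favor of the best predictor.

As in [7], the theorems concern a finite source set and the recursion without thresholding.

## A Appendix

For either algorithm, put $g_t\doteq a_t^m/W_t$. By eq.(3) and the left inequality of (6), $\mu_t^m\ge\mu_{t-1}^m g_t$. Iterating, and using $\mu_t^m\le1$, we get

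$$g_1g_2\cdots g_t\le\frac1{\mu_0^m}\qquad\text{for all }t\ge1.\tag{9}$$

**Proof of Theorem 1:** Let $k\ne m$. By (4) and (9),

$$\mu_t^k=\mu_0^k\prod_{s=1}^t\left(g_s\,\frac{a_s^k}{a_s^m}\right)\le\frac{\mu_0^k}{\mu_0^m}\exp\left(-\frac1{\sigma^2}\sum_{s=1}^t\left(|e_s^k|^2-|e_s^m|^2\right)\right).\tag{10}$$

The sum, divided by $t$, tends to $D^k-D^m>0$. Hence $\mu_t^k\to0$. The $K$ grades add up to one, so $\mu_t^m\to1$. •

**Proof of Theorem 2:** Put $q=e^{-\delta}<1$. Since $a_t^l=\exp\left(-\frac{N+1}{N}D_t^l\right)$, condition **B2′** gives $a_t^k\le q\,a_t^m$ for $k\ne m$.

Hence $W_t\le\bigvee_l a_t^l=a_t^m$, that is, $g_t\ge1$. The products in (9) are therefore nondecreasing and bounded. They converge to a positive limit, so their successive ratios $g_t$ tend to $1$. Now, for $k\ne m$,

$$\mu_t^k\le\frac{a_t^k}{W_t}\le q\,g_t\longrightarrow q<1.\tag{11}$$

The largest of the $K$ grades equals one, so for all large $t$ it must be $\mu_t^m$. •

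The proof in [7] takes the score to be $\exp(-D_t^l)$, without the factor $(N+1)/N$ that results from (5) and (8). The inequality $a_t^k\le qa_t^m$ holds under either convention, so both are covered.

The further properties of the max/min algorithm noted after the proof in [7] also follow. Under **B1** and **B2′** the sequence $\mu_t^m$ is nondecreasing, because $\mu_t^m\ge\mu_{t-1}^mg_t$ and $g_t\ge1$. In particular, once it equals one it stays there. If the inequality in **B2′** holds only from some time onward, the grades are still positive at that time, and Theorem 2 applies from there.

## References

[1] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, Cambridge, 2006.

[2] D. Dubois and H. Prade, "Updating with belief functions, ordinal conditional functions and possibility measures", in *Proc. of the 6th Conf. on Uncertainty in Artificial Intelligence*, 1990; arXiv:1304.1118.

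[3] W. Koolen and S. de Rooij, "Combining Expert Advice Efficiently", arXiv:0802.2015, 2008.

[4] D.G. Lainiotis, "Optimal adaptive estimation: structure and parameter adaptation", *IEEE Trans. on Automatic Control*, vol.16, pp.160-170, 1971.

[5] J. Mourtada and O.-A. Maillard, "Efficient tracking of a growing number of experts", arXiv:1708.09811, 2017.

[6] V. Petridis and A. Kehagias, "A Recurrent Network Implementation of Time Series Classification", *Neural Computation*, vol.8, pp.357-372, 1996.

[7] V. Petridis and A. Kehagias, "Predictive Modular Fuzzy Systems for Time Series Classification", *IEEE Trans. on Fuzzy Systems*, vol.5, 1997.

[8] V. Petridis and A. Kehagias, *Predictive Modular Neural Networks: Applications to Time Series*, Kluwer, Boston, 1998.
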